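# Efficient Near-Optimal Knockoff Sampling in Graphical Models: A Dichotomy under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational difficulty of model-X knockoffs lies in making them weakly correlated with the original variables. Assuming the randomized gap exponential time hypothesis (Gap-ETH), we determine the classes of graphs on which this can be done near-optimally. We consider discrete graphical models given by tables, with the number of states part of the input, and measure quality by the mean absolute correlation (MAC). The sampler is given the variances and a simulator of the model. Call a class of graphs hyperfinite if deleting an arbitrarily small fraction of the vertices leaves components of bounded size. On a hyperfinite class, exact knockoffs within any fixed $\varepsilon$ of the best MAC can be sampled in time polynomial in the input length and the standardized range of the variables. On every other class, Gap-ETH rules this out. The lower bound covers approximate knockoffs, and it holds for strictly positive pairwise models that are easy to simulate and have knockoffs with MAC zero. Its proof embeds a satisfiability problem in graphs from an arbitrary non-hyperfinite class, in a way that survives the deletion of a constant fraction of the vertices.

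## 1 Introduction

A scientist who has measured many explanatory variables usually wants a short list of those that matter, with a guarantee that few entries on the list are false. The knockoff filter (Barber and Candès 2015; Candès et al. 2018) provides this guarantee by comparing each variable with a synthetic control. The controls must satisfy an exchangeability condition. They must also differ substantially from the originals: an exact copy of the data is a valid control, but it leads to no discoveries.

Bates, Candès, Janson and Wang (2019) began the study of the computational cost of such controls. For a density on $p$ variables that factors over a graph of treewidth $w$, their Metropolized sampler uses $O(p2^w)$ evaluations of the density. For graphs of large treewidth they proposed *divide and conquer*: copy the variables in a separating set, and treat the remaining pieces separately. They also proved that a sampler with only oracle access needs a number of queries exponential in the number of coordinates it changes within a clique. They asked what other structure permits efficient sampling, and how much can be gained by accepting approximate knockoffs.

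Their bounds leave room for both possibilities. The upper bound does not say how good the knockoffs are. The lower bound is a constant on triangle-free graphs, and it does not apply to approximate samplers or to samplers that can inspect the model. This paper answers both questions at the level of graph structure, when the goal is near-optimal correlation.

### 1.1 Our contribution

We work with discrete models given by explicit tables, whose number of states may grow. Quality is measured by the MAC, as in Bates et al.

1. **A characterization of the tractable graphs.** Under Gap-ETH, near-optimal knockoffs can be sampled efficiently on a class of graphs if and only if the class is hyperfinite (Theorem 1). No degree bound or closure property of the class is assumed. Hyperfiniteness says exactly that divide and conquer can reach pieces of bounded size while copying few variables, so no other graph structure helps.

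2. **A sampler with a quality guarantee.** Given the variances and a simulator, a version of divide and conquer produces exact knockoffs. Their MAC exceeds the optimum by at most the fraction of copied variables plus an arbitrarily small term (Theorem 2). This result is unconditional.

3. **Lower bounds for explicit models and approximate samplers.** Our hard models are strictly positive, pairwise and easy to simulate, and they have knockoffs with MAC zero. Under Gap-ETH, no efficient sampler can guarantee a MAC bounded away from one on complete graphs. On near-Ramanujan graphs of degree $\Delta$, none can guarantee a MAC below $1-O(\Delta^{-1/8})$. Both statements allow a small constant violation of exchangeability (Theorem 3 and Corollary 1).

### 1.2 Related literature

Efficient exact samplers are known for Gaussian distributions (Candès et al. 2018) and hidden Markov models (Sesia et al. 2019). Huang and Janson (2020) use separating sets to handle graphical models with unknown parameters. Berti et al. (2021) characterize the set of knockoff distributions, and Barber et al. (2020) bound the effect of inexact knockoffs on the false discovery rate. Spector and Janson (2022) show that a small MAC need not give high power. Li and Fithian (2021) exhibit designs on which all fixed-X knockoff methods have low power. In our main hard instances uncorrelated knockoffs exist, and the obstacle is computing them.

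For exact inference and exact constraint satisfaction, treewidth governs complexity under suitable hypotheses (Grohe 2007; Chandrasekaran et al. 2008; Marx 2010). Approximation through separators goes back to Lipton and Tarjan (1980). Romero et al. (2023) give general structural conditions for approximation schemes for constraint satisfaction, and raise the question of a converse. Corollary 3 gives such a hardness result for every non-hyperfinite class of bounded degree.

Our reduction draws on several earlier ideas. Random walks are used to increase degrees in Dinur (2007). Constraint systems are routed through specially chosen graphs in Dinur and Meir (2011) and Bafna et al. (2024). Vertices hold random sets of clauses in Aaronson et al. (2014) and Dinur and Manurangsi (2018). The difficulty here is that we do not choose the graph, and it need not have any global expansion. We overcome this with a random insertion argument, suggested by one used in rigidity theory by Villányi (2023).

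## 2 Characterizing the tractable graphs

### 2.1 Knockoff variables

Let $X=(X_1,\dots,X_p)$. For $J\subseteq\{1,\dots,p\}$, write $(X,\tilde X)_{\mathrm{swap}(J)}$ for the pair obtained by exchanging $X_j$ and $\tilde X_j$ for all $j\in J$. The *swap error* of $\tilde X$ is
$$\max_J\ d_{\mathrm{TV}}\big((X,\tilde X)_{\mathrm{swap}(J)},\,(X,\tilde X)\big),$$
and $\tilde X$ is an *exact knockoff* if this is zero. We set
$$\mathrm{MAC}=\frac1p\sum_{j=1}^p|\mathrm{cor}(X_j,\tilde X_j)|,$$
and let $\mathrm{MAC}^*$ be its minimum over exact knockoffs.

To *freeze* coordinate $j$ is to replace $\tilde X_j$ by $X_j$. Freezing a random set of coordinates, chosen independently of $(X,\tilde X)$, preserves exactness.

### 2.2 Model of computation

**Table model.** The input consists of:

- a graph $G$ on $\{1,\dots,p\}$, and state spaces $\mathcal X_j\subset\mathbb Q$ with at most $K$ elements each;
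- nonnegative rational tables $\phi_c$, indexed by cliques of $G$, such that $\mathbb P(X=x)\propto\prod_c\phi_c(x_c)$;
- the variances $\sigma_j^2>0$ and one draw $X$.

The sampler may also call a simulator for independent draws from the model. It returns a point of $\prod_j\mathcal X_j$. A model is *pairwise* if each table involves at most two variables. Put
$$M=\Big\lceil\max_j\frac{(\max\mathcal X_j-\min\mathcal X_j)^2}{2\sigma_j^2}\Big\rceil .$$
A sampler is *efficient* if its expected running time is polynomial in the input length and $M$. All our hard models have $M\le5$.

Our main lower bound uses the following hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017). The bound on occurrences comes from the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Gap-ETH.** There are constants $c_0,\eta_0>0$ and $r$ with the following property. Consider 3-CNF formulas with $m$ clauses, in which each variable occurs in at most $r$ clauses. No randomized algorithm running in time $O(2^{c_0m})$ distinguishes, with error at most $1/3$, the satisfiable formulas from those for which every assignment violates at least $\eta_0m$ clauses.

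We call formulas of the second kind *far from satisfiable*.

### 2.3 The dichotomy

**Definition 1** (Edwards and McDiarmid 1994; Elek 2007). A class $\mathcal G$ of finite graphs is *hyperfinite*, or *fragmentable*, if for every $\varepsilon>0$ there is a $k$ such that the following holds. Each $G\in\mathcal G$, with $p$ vertices, has a set $C$ of at most $\varepsilon p$ vertices for which every component of $G-C$ has at most $k$ vertices.

Examples include graphs of bounded treewidth, planar graphs and all classes excluding a fixed minor (Lipton and Tarjan 1980; Alon et al. 1990), as well as grids of any fixed dimension. Families of expanders are not hyperfinite. Neither are families of cubic graphs of unbounded girth, since deleting at most a quarter of the vertices of a cubic graph leaves a cycle.

**Theorem 1 (Dichotomy).** *Assume Gap-ETH. For any class $\mathcal G$ of graphs, the following are equivalent in the table model.*

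1. *$\mathcal G$ is hyperfinite.*
2. *For every $\varepsilon>0$, some efficient sampler returns exact knockoffs with $\mathrm{MAC}\le\mathrm{MAC}^*+\varepsilon$ for all models on graphs in $\mathcal G$.*
3. *For every $\varepsilon>0$, some efficient sampler has swap error and MAC at most $\varepsilon$ for all strictly positive pairwise models on graphs in $\mathcal G$ with $\mathrm{MAC}^*=0$.*

*The implications $1\Rightarrow2\Rightarrow3$ hold without Gap-ETH.*

The polynomial bounding the running time may depend on $\varepsilon$ and $\mathcal G$. The implication $2\Rightarrow3$ is immediate. Section 3 proves $1\Rightarrow2$, and Section 4 proves $3\Rightarrow1$.

## 3 A near-optimal divide-and-conquer sampler

### 3.1 Algorithm description

Suppose every component of $G-C$ has at most $k$ vertices. Given $X_C$, the components are independent, and the knockoff distributions of each one form a polytope of dimension at most $K^{2k}$. The MAC cannot be minimized separately for each value of $X_C$, because the absolute value is taken after averaging over $X_C$. We therefore linearize it with weights $w_j\in[-1,1]$, which we learn from simulated data.

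**Procedure 1: $\mathrm{Fill}(x,w)$.** Set $\tilde x_C=x_C$. Then, independently for each component $A$ of $G-C$:

1. Compute the law $\pi_A$ of $X_A$ given $X_C=x_C$ from the tables that meet $A$.
2. Among swap-invariant laws $\nu$ of a pair $(z_A,\tilde z_A)$ with first marginal $\pi_A$, find one that maximizes $\sum_{j\in A}w_j\,\mathbb E_\nu(z_j-\tilde z_j)^2/(2\sigma_j^2)$. Use a deterministic linear programming algorithm.
3. Draw $\tilde x_A$ from $\nu(\cdot\mid z_A=x_A)$.

**Algorithm 1.** Fix a perfect square $T$ and set $w^1=0$.

1. For $t=1,\dots,T$, draw $X^t$ from the simulator and set $\tilde X^t=\mathrm{Fill}(X^t,w^t)$. For $j\notin C$, put
$$g_j^t=1-\frac{(X_j^t-\tilde X_j^t)^2}{2\sigma_j^2},$$
and let $w_j^{t+1}$ be the projection of $w_j^t+g_j^t/(M\sqrt T)$ onto $[-1,1]$.
2. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and return $\tilde X=\mathrm{Fill}(X,w^\tau)$.

**Theorem 2 (Quality of divide and conquer).** *Algorithm 1 returns exact knockoffs with*
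$$\mathrm{MAC}\le\mathrm{MAC}^*+\frac{|C|}p+\frac M{\sqrt T}.$$
*Its expected running time is polynomial in the input length, $T$ and $K^k$.*

The proof is in Appendix A. The benchmark $\mathrm{MAC}^*$ ranges over all exact knockoffs, including those with long-range dependence.

### 3.2 Finding the separator

The next lemma finds either a separator or an obstruction. We use the separator here and the obstructions in Section 4.

**Lemma 1.** *Given $G$, $\varepsilon\in(0,1)$ and positive integers $\Delta,k$, one can find in time $p^{O(k)}$ one of the following:*

- *(a) a subgraph with maximum degree at most $\Delta$ and at least $\varepsilon\Delta p/2$ edges;*
- *(b) a subgraph $F$ with at least $\varepsilon p$ vertices and maximum degree at most $\Delta$, in which every nonempty set $A$ of at most $k$ vertices has more than $\varepsilon|A|$ neighbors outside $A$;*
- *(c) a set $C$ with $|C|\le3\varepsilon p$ such that every component of $G-C$ has at most $k$ vertices.*

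*If $\mathcal G$ is hyperfinite, then for each $\varepsilon$ there are $\Delta$ and $k$ for which (a) and (b) never occur in $\mathcal G$.*

Apply the lemma with $\varepsilon/4$, and Theorem 2 with $T=\lceil4M/\varepsilon\rceil^2$. This proves $1\Rightarrow2$ in Theorem 1.

## 4 Time complexity on all other graphs

### 4.1 Knockoffs can encode equations

Exchangeability requires that the changes made at neighboring vertices can be applied separately or together. We turn this requirement into a system of equations.

**Definition 2.** A *bilinear system* on $G$ assigns a coordinate space $\mathbb A_v$ over $\mathbb F_2$ to each vertex, with a distinguished coordinate indexed by $0$. To each edge $e=uv$ it assigns a space $\mathbb B_e$ over $\mathbb F_2$ and a bilinear map $B_e:\mathbb A_u\times\mathbb A_v\to\mathbb B_e$. Its *size* is $\max_v(\dim\mathbb A_v+\sum_{e\ni v}\dim\mathbb B_e)$.

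A tuple $\delta=(\delta_v)$ is a *solution* if $B_e(\delta_u,\delta_v)=0$ for every edge. The *defect* $D(\delta)$ is the set of non-isolated vertices $v$ with $\delta_{v,0}=0$.

The zero tuple is always a solution, just as $X$ is always its own knockoff. Solutions with small defect correspond to knockoffs with small MAC.

**Proposition 1.** *There are absolute constants $\gamma_0,C_0>0$ such that the following holds. For each bilinear system and each rational $\gamma\in(0,\gamma_0]$, there is a strictly positive pairwise model on $G$ with $M\le5$ and*
$$\log_2K\le\text{size}+\text{maximum degree of }G.$$
*For fixed $\gamma$, its tables and variances can be computed, and it can be simulated, in expected time polynomial in $p$ and $K$. Moreover:*

1. *Every solution $\delta$ gives $\mathrm{MAC}^*\le|D(\delta)|/p$.*
2. *From any pair $(X,\tilde X)$ with swap error at most $\gamma$ one can read off a tuple $\delta$ such that*
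$$\mathbb P(\delta\text{ is a solution})\ge1-8\gamma,\qquad \mathbb E|D(\delta)|\le(\mathrm{MAC}+C_0\gamma)p.$$

The construction is in Appendix B. It remains to build small bilinear systems for which solutions with small defect are hard to find.

### 4.2 Robust path systems

The usual way to place a hard problem on a prescribed graph is to route its constraints along paths. That alone is not enough here. A sampler can freeze a small fraction of the vertices at little cost, and this breaks almost every long path. We need a family of paths of which sufficiently many survive any such deletion.

**Definition 3.** An *$(\alpha,d,L)$-path system* in $G$ is a simple graph $\Gamma$ on the vertices of $G$, together with a path $P_f$ in $G$ joining the endpoints of each edge $f$ of $\Gamma$, such that:

1. every vertex lies on at most $L$ of the paths;
2. for every set $D$ of at most $\alpha p$ vertices, $\Gamma$ has a nonempty subgraph $W_D$ of minimum degree at least $d$, all of whose paths avoid $D$.

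A class is *$\alpha$-robust* if its graphs carry such systems with arbitrarily large values of $d^2/L$.

**Proposition 2.** *Every class that is not hyperfinite is $\alpha$-robust for some $\alpha>0$.*

The proof, in Appendix C, uses random walks in the obstruction from Lemma 1. Only an exponentially small fraction of the walks need survive. The square in $d^2/L$ allows us to absorb this loss.

**Proposition 3 (Embedding).** *Fix a graph $G$ with an $(\alpha,d,L)$-path system, where $d\ge64r/\eta_0$. A randomized polynomial-time algorithm maps formulas as in Gap-ETH to bilinear systems on $G$. With probability tending to one as $m\to\infty$:*

1. *the size is at most $C_1mL/d^2$, where $C_1$ depends only on $r$ and $\eta_0$;*
2. *if the formula is satisfiable, some solution has empty defect;*
3. *if it is far from satisfiable, every solution has defect larger than $\alpha p$.*

We sketch the construction, which is given in Appendix D. Each vertex receives a random fraction, of order $1/d$, of the clauses. A variable is sent along $P_f$ only when both endpoints have received it. This happens with probability of order $1/d^2$, which explains the size bound.

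The neighbors of a vertex in $W_D$ together hold almost the whole formula. To extract an assignment, we must show that they agree on most variables, even though $W_D$ may have large girth and poor expansion. The following lemma does so.

For a graph $W$ and a vertex set $S$, say that $S$ is *split at $v$* if the neighbors of $v$ meet at least two components of the subgraph of $W$ induced by $S\setminus\{v\}$.

**Lemma 2.** *Let $W$ be a finite graph of minimum degree at least $d$. Under $\mathbb P_t$, let $S$ contain each vertex independently with probability $t$. Then*
$$\frac1{|W|}\sum_{v\in W}\int_0^1\mathbb P_t(S\text{ is split at }v)\,dt\le\frac1{d+1}.$$

*Proof.* Insert the vertices at independent uniform times in $[0,1]$. Let $k_v$ be the number of existing components adjacent to $v$ when it is inserted. The insertion changes the number of components by $1-k_v$, so $\sum_v(1-k_v)\ge0$. Hence
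$$\#\{v:k_v\ge2\}\le\#\{v:k_v=0\}.$$
We have $k_v=0$ exactly when $v$ precedes all its neighbors, which has probability at most $1/(d+1)$. Given that $v$ is inserted at time $t$, the event $k_v\ge2$ has probability $\mathbb P_t(S\text{ is split at }v)$. Take expectations. ∎

### 4.3 Lower bounds

**Theorem 3 (Complexity lower bound).** *Assume Gap-ETH. Let $\mathcal G$ be $\alpha$-robust and let $0\le\beta<\alpha$. There is a $\gamma>0$, depending only on $\alpha$ and $\beta$, such that no efficient sampler achieves swap error at most $\gamma$ and $\mathrm{MAC}\le\beta$ for all strictly positive pairwise models on graphs in $\mathcal G$ with $\mathrm{MAC}^*=0$.*

*Proof.* Choose a rational $\gamma\le\gamma_0$ with $(\beta+C_0\gamma)/\alpha+8\gamma\le1-\gamma$, and suppose such a sampler exists. Fix $G\in\mathcal G$ with a path system satisfying $d^2/L\ge Q$, where $Q$ is a large constant chosen below. Since $L\ge1$, this also makes $d\ge64r/\eta_0$. The graph and its paths are finite data that we build into the following algorithm.

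Given a formula with $m$ clauses, apply Proposition 3, and reject if the size bound fails. Otherwise build the model of Proposition 1, for which
$$\log_2K\le C_1m/Q+p.$$
Simulate $X$, run the sampler, and read off $\delta$. Accept if $\delta$ is a solution with $|D(\delta)|\le\alpha p$.

Suppose the conclusions of Proposition 3 hold. If the formula is far from satisfiable, we never accept. If it is satisfiable, then $\mathrm{MAC}^*=0$, so the sampler's guarantees apply. By Proposition 1 and Markov's inequality, we accept with probability at least
$$1-8\gamma-(\beta+C_0\gamma)/\alpha\ge\gamma.$$
Stopping the sampler after $2/\gamma$ times its expected time bound leaves an acceptance probability of at least $\gamma/2$. A constant number of repetitions raises this above $9/10$.

The total time is $K^{c}\,\mathrm{poly}(m)$, where $c$ does not depend on $G$ or $Q$. Taking $Q>cC_1/c_0$ contradicts Gap-ETH. ∎

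Proposition 2 and Theorem 3, with $\beta=\alpha/2$, prove $3\Rightarrow1$ and complete the proof of Theorem 1. Because $G$ is fixed in the reduction, the lower bound also holds when unlimited preprocessing of the graph is allowed.

On well-connected graphs the gap between what exists and what can be computed is close to the largest possible.

**Corollary 1.** *Under Gap-ETH, the conclusion of Theorem 3 holds:*

1. *for the complete graphs, with any $\beta<1$;*
2. *for any infinite family of regular graphs whose random walk matrices have all nontrivial eigenvalues in $[-\lambda,\lambda]$, with any $0\le\beta<1-\lambda-\lambda^{1/4}$.*

Random $\Delta$-regular graphs have $\lambda=O(\Delta^{-1/2})$ with high probability (Friedman 2008). This gives the bound $1-O(\Delta^{-1/8})$ stated in the introduction.

The dichotomy lets the number of states grow. If all cubic graphs are allowed, a fixed number of states and a weaker hypothesis suffice.

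**Corollary 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, there is an $\varepsilon>0$ such that no efficient sampler achieves swap error at most $\varepsilon$ and $\mathrm{MAC}\le\mathrm{MAC}^*+\varepsilon$ for all strictly positive pairwise models on cubic graphs with $K\le128$.*

Finally, the embedding has a consequence that does not involve knockoffs.

**Corollary 3.** *Under Gap-ETH, the problem of maximizing the number of satisfied two-variable constraints, with the alphabet part of the input, has no polynomial-time approximation scheme on any non-hyperfinite class of constraint graphs of bounded degree.*

The corollaries are proved in Appendix E.

## 5 Discussion

Divide and conquer was introduced as a compromise for graphs of large treewidth. Under Gap-ETH, Theorem 1 shows that it already reaches every class of graphs on which near-optimal knockoffs can be sampled efficiently for all table models. Allowing an arbitrarily small constant swap error adds no new classes. Guarantees of this kind on other graphs must therefore restrict the potentials or the state spaces.

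Several questions remain. Our hard models are not binary, so we do not settle the complexity of near-optimal knockoffs for Ising models. On a non-hyperfinite class we obtain a positive lower bound on the attainable MAC, but in general not its exact value. We do not know whether Gap-ETH can be replaced by the ordinary exponential time hypothesis. Lastly, Algorithm 1 solves linear programs with up to $K^{2k}$ variables, so it is practical only for small components, and we have not evaluated it numerically.

## A Section 3 proofs

*Proof of Theorem 2.* The weights $w^\tau$ are independent of $X$. Given $w^\tau$ and $X_C$, the pairs $(X_A,\tilde X_A)$ are independent across components, and each has a swap-invariant law. Since $\tilde X_C=X_C$, the output is an exact knockoff. In particular $\tilde X_j$ has the law of $X_j$, so
$$\mathrm{cor}(X_j,\tilde X_j)=\frac1T\sum_{t=1}^T\mathbb Eg_j^t,\qquad j\notin C.\tag{1}$$

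Let $\tilde X^*$ attain $\mathrm{MAC}^*$. Swaps inside a component $A$ leave $X_C$ unchanged. Hence the law of $(X_A,\tilde X_A^*)$ given $X_C$ is feasible in Procedure 1, and
$$\mathbb E\Big[\sum_{j\notin C}w_j^tg_j^t\,\Big|\,w^t\Big]\le\sum_{j\notin C}w_j^t\,\mathrm{cor}(X_j,\tilde X_j^*)\le p\,\mathrm{MAC}^*.\tag{2}$$

We now use the regret argument of Zinkevich (2003). Put $h=1/(M\sqrt T)$ and note that $|g_j^t|\le M$. For $u=\pm1$,
$$(w_j^{t+1}-u)^2\le(w_j^t-u)^2+2hg_j^t(w_j^t-u)+h^2M^2.$$
Summing over $t$ and maximizing over $u$ gives
$$\Big|\sum_tg_j^t\Big|\le\sum_tw_j^tg_j^t+M\sqrt T.$$
Sum over $j\notin C$, take expectations, and use (1) and (2). These coordinates contribute at most $\mathrm{MAC}^*+M/\sqrt T$ to the MAC, and those in $C$ contribute $|C|/p$.

Each of the $T+1$ calls to Procedure 1 solves at most $p$ rational linear programs with at most $K^{2k}$ variables. This gives the running time. ∎

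*Proof of Lemma 1.* Greedily choose a maximal set of edges with all degrees at most $\Delta$. If at least $\varepsilon p$ vertices reach degree $\Delta$, we have (a). Otherwise move those vertices to $C$. By maximality, every edge between the remaining vertices was chosen, so the remaining graph has maximum degree below $\Delta$.

While the remaining graph has a nonempty set $A$ with $|A|\le k$ and at most $\varepsilon|A|$ outside neighbors, move those neighbors to $C$ and remove $A$. The sets $A$ are disjoint, so this adds at most $\varepsilon p$ vertices to $C$. If at least $\varepsilon p$ vertices remain at the end, we have (b). Otherwise move them to $C$ to obtain (c).

Now let $\mathcal G$ be hyperfinite, and write $k(\cdot)$ for the bound in Definition 1. A subgraph of maximum degree $\Delta$ has at most $\varepsilon\Delta p/4+k(\varepsilon/4)p/2$ edges. Thus (a) is impossible once $\Delta>2k(\varepsilon/4)/\varepsilon$.

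For this $\Delta$, take $k=k(\varepsilon^2/(4\Delta))$, with corresponding separator $C^*$. If (b) held, applying its expansion property to the components of $F-C^*$ would give
$$\tfrac34\varepsilon^2p\le\varepsilon(|F|-|C^*|)\le\Delta|C^*|\le\tfrac14\varepsilon^2p,$$
a contradiction. ∎

## B Proof of Proposition 1

Isolated vertices receive independent uniform signs. Independent copies of these are uncorrelated knockoffs, and we ignore such vertices from now on. Let $E$ be the edge set, and take $\gamma_0\le1/10$ sufficiently small.

**The model.** Enlarge each $\mathbb B_e$ by one extra coordinate, in which $B_e$ is identically zero. The state of $v$ is
$$\big(a_v,(b_{v,e})_{e\ni v}\big)\in\mathbb A_v\times\prod_{e\ni v}\mathbb B_e.$$
For $e=uv$, define
$$\xi_e=b_{u,e}+b_{v,e}+B_e(a_u,a_v).$$
The table $\phi_e$ equals $1-\gamma/|E|$ when $\xi_e=0$, and $\gamma/(|E|(|\mathbb B_e|-1))$ otherwise.

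To simulate the model, draw all $a_v$ uniformly. Then, independently for each edge $e=uv$, draw $b_{u,e}$ uniformly, draw $\xi_e$ with the probabilities just given, and solve for $b_{v,e}$. The state of each vertex is marginally uniform, and all $\xi_e$ vanish with probability at least $1-\gamma$.

For each $v$, fix an incident edge $e$ and let $s_v$ be the extra coordinate of $b_{v,e}$. Let $\iota_v$ map the states of $v$ injectively to equally spaced points of $[0,1)$. Identify a state with the number
$$X_v=(1+\gamma)(-1)^{a_{v,0}}+(-1)^{s_v}+\frac\gamma{10}\,\iota_v.$$
Distinct states give distinct numbers. The variance is $2+O(\gamma)$ and can be computed by enumeration. Also $M\le5$.

**Part 1.** Let $\delta$ be a solution. Define a map $T_v$ on configurations that changes only the state of $v$:
$$a_v\mapsto a_v+\delta_v,\qquad b_{v,e}\mapsto b_{v,e}+B_e(a_u,\delta_v)\quad(e=uv),$$
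with the arguments of $B_e$ in the order prescribed for $e$. This is an involution that preserves every $\xi_e$, and hence the law of $X$.

Since $B_e(\delta_u,\delta_v)=0$, the new state of $v$ is the same whether or not $T_u$ was applied first. So the maps commute. Put $T_J=\prod_{v\in J}T_v$, let $T$ be the product over all vertices, and set $\tilde X=TX$. Then
$$(X,\tilde X)_{\mathrm{swap}(J)}=(T_JX,\;T\,T_JX),$$
which has the law of $(X,TX)$. Thus $\tilde X$ is an exact knockoff.

If $\delta_{v,0}=1$, the first sign in $X_v$ is reversed and the second is unchanged. These two terms contribute $1-(1+\gamma)^2\le-2\gamma$ to $\mathrm{Cov}(X_v,\tilde X_v)$. Their sum has standard deviation at most $3/2$, and the third term has standard deviation at most $\gamma/20$. The remaining contributions therefore total at most $\gamma/5$, and the covariance is negative. Freezing $v$ independently with a suitable probability makes it exactly zero. Each vertex of $D(\delta)$ contributes at most $1/p$ to the MAC, which proves Part 1.

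**Part 2.** Put $\delta_v=a_v+\tilde a_v$. Let $\mathcal E$ be the event that, for every edge $e=uv$, all four pairs in $\{X_u,\tilde X_u\}\times\{X_v,\tilde X_v\}$ have $\xi_e=0$.

For each $J$, the first half of $(X,\tilde X)_{\mathrm{swap}(J)}$ has a nonzero $\xi_e$ with probability at most $2\gamma$. Outside $\mathcal E$, a uniformly random $J$ produces a nonzero $\xi_e$ with probability at least $1/4$. Hence $\mathbb P(\mathcal E^c)\le8\gamma$.

On $\mathcal E$, add the four equations for $e$. The $b$ terms cancel and leave $B_e(\delta_u,\delta_v)=0$, so $\delta$ is a solution. The extra coordinates of the same equations give $\tilde s_v=s_v$. Since the variables are bounded,
$$\mathbb E(X_v-\tilde X_v)^2\le4\,\mathbb P(\delta_{v,0}=1)+O(\gamma).$$
The law of $\tilde X_v$ is within $\gamma$ of that of $X_v$, so both variances are $2+O(\gamma)$. Therefore
$$\mathrm{cor}(X_v,\tilde X_v)\ge1-\frac{\mathbb E(X_v-\tilde X_v)^2}{2\sqrt{\mathrm{Var}X_v\,\mathrm{Var}\tilde X_v}}\ge\mathbb P(\delta_{v,0}=0)-C_0\gamma,$$
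where all constants are absolute. Summing over $v$ completes the proof. ∎

## C Proof of Proposition 2

We use the fact that a graph with $q$ vertices and at least $dq$ edges, where $d>0$, has a nonempty subgraph of minimum degree at least $d$. To see this, repeatedly delete vertices of smaller degree.

**Lemma 3.** *Let $P$ be a symmetric stochastic matrix on a set of $q$ vertices of $G$, whose nonzero off-diagonal entries lie on edges of $G$. Suppose all entries of $P^\ell$ are at most $\kappa$. Suppose also that, for each $D$ with $|D|\le\alpha p$, an $\ell$-step walk with uniform starting point avoids $D$ with probability at least $\theta$. If $\theta^2/\kappa\ge10^4$, then $G$ has an $(\alpha,d,L)$-path system with*
$$\frac{d^2}L\ge\frac{\theta^4}{10^6\,\kappa\,(\ell+1)^2}.$$

*Proof.* Put $n=\lfloor\theta/(100\kappa)\rfloor$. Then $n\ge\theta/(200\kappa)$, so $n\theta\ge50$. Start $n$ independent walks at each of the $q$ vertices.

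For a given $D$, the expected number of walks avoiding it is at least $nq\theta$. By Chernoff's bound, at least $nq\theta/2$ do so, except with probability $e^{-nq\theta/8}\le e^{-6q}$. There are at most $2^q$ relevant sets $D$. So this holds for all of them with probability at least $0.99$.

Set $L=200(\ell+1)^2n/\theta$, and discard two kinds of walks.

- Discard every closed walk, and every walk whose unordered pair of endpoints is shared with another walk. A given walk is discarded with probability at most $2n\kappa\le0.02\,\theta$.
- Let $N_v$ be the number of sampled walks that visit $v$. Discard every walk that visits a vertex with $N_v>L$. The variable $N_v$ is a sum of independent indicators, and its mean is at most $(\ell+1)n$ because $P$ is doubly stochastic. The expected number discarded is at most
$$\sum_v\mathbb EN_v^2/L\le2q(\ell+1)^2n^2/L=0.01\,nq\theta.$$

By Markov's inequality, at most $nq\theta/4$ walks are discarded with probability at least $0.88$. Fix an outcome for which both events hold.

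The endpoint pairs of the retained walks form a simple graph $\Gamma$. Shorten each walk to a path. Every admissible $D$ is avoided by at least $nq\theta/4$ of these paths, so we may take $d=n\theta/4$. Then $d^2/L=n\theta^3/(3200(\ell+1)^2)$, which gives the claim. ∎

*Proof of Proposition 2.* Since $\mathcal G$ is not hyperfinite, there is an $\varepsilon\in(0,1)$ such that, for every $k$, some graph in $\mathcal G$ has no set $C$ as in Lemma 1(c).

**Case 1: for every $\Delta$, some graph in $\mathcal G$ has a subgraph as in (a).** Take this subgraph as $\Gamma$, with paths of length one and $L=\Delta$. Deleting at most $\varepsilon p/4$ vertices leaves at least $\varepsilon\Delta p/4$ edges. So we may take $\alpha=\varepsilon/4$ and $d=\varepsilon\Delta/4$. The ratio $d^2/L=\varepsilon^2\Delta/16$ is unbounded.

**Case 2: for some $\Delta$, no graph in $\mathcal G$ has such a subgraph.** Fix this $\Delta$. By Lemma 1, for every $k$ some graph in $\mathcal G$ contains a subgraph $F$ as in (b). Write $q=|F|\ge\varepsilon p$, let $\Lambda$ be the Laplacian of $F$, and put
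$$P=I-\frac\Lambda{2\Delta},\qquad \mu=\frac{\varepsilon^2}{4\Delta^2},\qquad \alpha=\frac{\varepsilon\mu}{64}.$$
The matrix $P$ is symmetric and stochastic, with spectrum in $[0,1]$.

We first bound the entries of $P^\ell$ by the spectral profile argument of Goel et al. (2006). Let $f\ge0$ be supported on at most $k$ vertices. Apply the expansion in (b) to the level sets of $f^2$, and then the Cauchy–Schwarz inequality:
$$\varepsilon\|f\|^2\le\sum_{uv\in E(F)}|f_u^2-f_v^2|\le\langle f,\Lambda f\rangle^{1/2}\big(2\Delta\|f\|^2\big)^{1/2}.$$
Thus $\langle f,(I-P)f\rangle\ge\mu\|f\|^2$.

For a probability vector $g$, take $f=(g-1/k)_+$. It is supported on at most $k$ vertices, and it satisfies $\|f\|^2\ge\|g\|^2-2/k$ and $\langle f,\Lambda f\rangle\le\langle g,\Lambda g\rangle$. Hence
$$\|Pg\|^2\le\langle g,Pg\rangle\le\|g\|^2-\mu\big(\|g\|^2-2/k\big).$$
Iterating from point masses gives, for even $\ell$,
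$$P^\ell(u,v)\le\|P^{\ell/2}\mathbf 1_u\|\,\|P^{\ell/2}\mathbf 1_v\|\le2/k+e^{-\mu\ell/2}.$$
Choose $k\ge2e^{\mu\ell/2}$, so that we may take $\kappa=2e^{-\mu\ell/2}$.

Next let $|D|\le\alpha p$, and let $P_D$ be $P$ with the rows and columns in $D$ set to zero. The probability that the walk avoids $D$ is $\langle\mathbf 1,P_D^\ell\mathbf 1\rangle/q$. Jensen's inequality for the spectral measure of $P_D$ gives
$$\frac{\langle\mathbf 1,P_D^\ell\mathbf 1\rangle}q\ge\Big(\frac{\langle\mathbf 1,P_D\mathbf 1\rangle}q\Big)^\ell\ge\Big(1-\frac{2\alpha}\varepsilon\Big)^\ell\ge e^{-\mu\ell/16}=:\theta.$$
Now $\theta^2/\kappa\ge\theta^4/\kappa=e^{\mu\ell/4}/2$. Lemma 3 applies for large even $\ell$ and gives $d^2/L\to\infty$, while $\alpha$ stays fixed. ∎

## D Proof of Proposition 3

**Construction.** Put $\rho=16/(\eta_0d)$, so that $\rho\le1/(4r)$. Independently for each clause $c$, draw $t_c$ uniformly from $[\rho,2\rho]$, and let $S_c$ contain each vertex of $G$ independently with probability $t_c$. For each variable $i$ of the formula, let $S_i=\bigcup_{c\ni i}S_c$.

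For an edge $f$ of $\Gamma$, *attach* variable $i$ to every edge of $P_f$ if both endpoints of $f$ lie in $S_i$. Attach clause $c$ in the same way if both lie in $S_c$. Whenever a clause is attached to an edge, so are its variables.

The space $\mathbb A_v$ has the coordinate $0$, and one coordinate for each variable or clause attached to an edge at $v$. For an edge $e=uv$, with a fixed orientation, the map $B_e$ has the following components.

- For each attached variable $i$:
$$a_{u,i}\,a_{v,0}+a_{u,0}\,a_{v,i}.$$
- For each attached clause $c$:
$$f_1(a_u)f_2(a_v)+a_{u,c}\,a_{v,0}\qquad\text{and}\qquad a_{u,c}\,f_3(a_v).$$

Here $f_1,f_2,f_3$ correspond to the three literals of $c$, repeated if necessary. The form is $a_0+a_i$ for a positive occurrence of variable $i$, and $a_i$ for a negated one. When $a_0=1$, it equals one exactly when the literal is false. We obtain the following property.

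> (∗) If $\delta_{u,0}=\delta_{v,0}=1$ and $B_e(\delta_u,\delta_v)=0$, then $\delta_u$ and $\delta_v$ agree on the variables attached to $e$, and these values satisfy every clause attached to $e$.

Indeed, the first components give agreement, and the two components for a clause give $f_1f_2f_3=0$.

**Size.** Let $N_v$ count the pairs consisting of an edge at $v$ and a variable or clause attached to it. The size is at most $1+3\max_vN_v$. There are at most $4m$ variables and clauses. At most $L$ paths visit $v$, and each uses at most two edges at $v$. Hence
$$\mathbb EN_v\le2L\cdot4m\cdot(2r\rho)^2.$$
Changing one pair $(t_c,S_c)$ changes $N_v$ by at most $8L$. By McDiarmid's inequality, all $N_v$ are at most twice the displayed bound with probability tending to one. This proves Part 1.

**Satisfiable formulas.** Take a satisfying assignment. At every vertex, set coordinate $0$ to one, give the variable coordinates their assigned values, and set coordinate $c$ to the value of $f_1f_2$ for that clause. This is a solution with empty defect, which proves Part 2.

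**Formulas far from satisfiable.** For each $D$ with $|D|\le\alpha p$, fix a subgraph $W=W_D$ as in Definition 3. These choices do not depend on the random sets.

For $v\in W$, call a clause $c$ *good at $v$* if:

- (i) $W$ has an edge $uu'$ such that $u$ is a neighbor of $v$ in $W$, and $u,u'\in S_c$;
- (ii) for each variable $i$ of $c$, the set $S_i\cap W$ is not split at $v$ in $W$.

We bound the probability that each condition fails, for a uniformly random $v\in W$.

The set $S_c$ can be coupled to contain the union of two independent random sets of density $\rho/2$. Look for $u$ in the first and then for $u'$ in the second. This shows that (i) fails with probability at most
$$2e^{-\rho d/2}\le2/(\rho d).$$

Given all the $t_{c'}$, the set $S_i$ contains each vertex independently with probability $t=1-\prod_{c'\ni i}(1-t_{c'})$. Given all of them except $t_c$, the number $t$ is uniform on an interval of length at least $\rho(1-2r\rho)\ge\rho/2$. So its density is at most $2/\rho$. By Lemma 2, the set $S_i\cap W$ is split at $v$ with probability at most $2/(\rho d)$. Hence (ii) fails with probability at most $6/(\rho d)$.

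Let $Y_D$ be the average, over $v\in W_D$, of the number of clauses that are not good at $v$. We have shown that
$$\mathbb EY_D\le\frac{8m}{\rho d}=\frac{\eta_0m}2.$$
Changing one pair $(t_c,S_c)$ affects only clauses that share a variable with $c$, so it changes $Y_D$ by at most $3r$. McDiarmid's inequality and a union bound give
$$\mathbb P\big(Y_D\ge\eta_0m\text{ for some }D\big)\le2^p\exp\Big(-\frac{\eta_0^2m}{18r^2}\Big),$$
which tends to zero because $G$ is fixed.

Suppose that $Y_D<\eta_0m$ for all $D$, and that some solution $\delta$ has defect $D$ with $|D|\le\alpha p$. Every vertex on a path of $W=W_D$ has its coordinate $0$ equal to one. By (∗), any two vertices of $S_i$ that are adjacent in $W$ give the same value to variable $i$.

Choose $v\in W$ at which fewer than $\eta_0m$ clauses fail to be good. If $S_i\cap W$ is not split at $v$, then all $W$-neighbors of $v$ that lie in $S_i$ and have a coordinate for $i$ give it the same value. Call this value $z_i$, and choose $z_i$ arbitrarily when it is not determined in this way.

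Let $c$ be good at $v$, with $u,u'$ as in (i). The clause $c$ is attached to the edge of $P_{uu'}$ at $u$, so $\delta_u$ satisfies $c$ by (∗). By (ii), $z$ agrees with $\delta_u$ on the variables of $c$. Thus $z$ satisfies every good clause, and violates fewer than $\eta_0m$ clauses in total. This is impossible for a formula that is far from satisfiable, which proves Part 3. ∎

## E Proofs of the corollaries

*Proof of Corollary 1.* For a complete graph, take $\Gamma=G$, $L=p-1$ and $d=(1-\alpha)p-1$. The class is therefore $\alpha$-robust for every $\alpha<1$.

For the second family, choose $\alpha$ with $\beta<\alpha<1-\lambda-\lambda^{1/4}$, and let $P$ be the random walk matrix. For even $\ell$, choose a graph with $p\ge\lambda^{-\ell}$. The entries of $P^\ell$ are then at most $1/p+\lambda^\ell\le2\lambda^\ell=:\kappa$.

If $U$ is the complement of a set of at most $\alpha p$ vertices, then $\langle\mathbf 1_U,P\mathbf 1_U\rangle\ge(1-\alpha-\lambda)|U|$. Apply Jensen's inequality to the restriction of $P$ to $U$. A walk with uniform starting point stays in $U$ with probability at least
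$$\theta=(1-\alpha)(1-\alpha-\lambda)^\ell.$$
Since $(1-\alpha-\lambda)^4>\lambda$, Lemma 3 shows that the family is $\alpha$-robust. Theorem 3 gives both claims. ∎

*Proof of Corollary 2.* On a cubic graph, take $\mathbb A_v=\mathbb B_e=\mathbb F_2$ and $B_e(a_u,a_v)=a_ua_v$. The defects of solutions are exactly the vertex covers. Proposition 1, with a small rational $\gamma=\varepsilon$, gives a model with $K=2^7$ and $\mathrm{MAC}^*\le\tau/p$, where $\tau\ge p/2$ is the size of a minimum vertex cover.

Run the supposed sampler. Return $D(\delta)$ if $\delta$ is a solution, and all vertices otherwise. The result is a vertex cover of expected size at most $\tau+(C_0+9)\varepsilon p$. By Markov's inequality, it is within a factor $1+4(C_0+9)\varepsilon$ of optimal with probability at least $1/2$. Minimum vertex cover on cubic graphs is NP-hard to approximate within some constant factor greater than one (Alimonti and Kann 2000). For small enough $\varepsilon$, this gives $\mathrm{NP}=\mathrm{RP}$. ∎

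*Proof of Corollary 3.* Let the degrees be at most $\Delta$, and apply Propositions 2 and 3. Use as labels at $v$ the vectors of $\mathbb A_v$ whose coordinate $0$ equals one, with the constraints $B_e=0$. A satisfiable formula gives a satisfiable instance.

Suppose a labeling violates at most $\alpha p$ constraints. Replacing the label by the zero vector at one endpoint of each violated edge gives a solution with defect at most $\alpha p$. So for a formula that is far from satisfiable, every labeling violates more than a fraction $2\alpha/\Delta$ of the constraints.

This gap is fixed, while the alphabet has size at most $2^{C_1m/Q}$ with $Q$ arbitrarily large. An approximation scheme would therefore contradict Gap-ETH. ∎
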